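# Sample the Runner-Up: An Exactly Optimal Policy for Pure Exploration under Constrained Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In Best Arm Identification (BAI) under a regret budget, an experiment must end before its realized loss against a baseline exceeds $B$ or its length exceeds $T$. Good outcomes refund the budget, so the length of the experiment depends on its own rewards. We study Runner-Up Sampling (RUS), which always pulls the arm in second place and recommends the arm in first place. On Bernoulli instances with two mean levels symmetric about $1/2$, we prove that RUS has exactly the smallest possible error probability. This holds for every number of arms, number of best arms, gap, baseline and pair of budgets. The same rule yields exact minimax error exponents for general bounded rewards in two cases: when a known threshold separates the best arm from the rest, and, with no separation, when the best arm beats the baseline and only the regret budget binds. In the second case, the SHPRR algorithm attains at most half of the optimal exponent under any setting of its rationing parameter.

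## 1 Introduction

Fixed-budget BAI asks for the most reliable recommendation that a given number of samples can support. In a live experiment, losses against the incumbent system are also limited. Nouli, Sentenac and Schiffer (2026) model this with a hard budget on realized regret relative to a known baseline. Their algorithm, SHPRR, divides that budget among the phases of Sequential Halving.

The best achievable performance in this model was left open. Nouli et al. point out that usual lower-bound arguments do not directly cover a budget that can be replenished, and they leave the rationing schedule as a tuning parameter. The difficulty is that each pull affects both what the agent knows and how long it may continue.

Our starting observation is that extra budget is useful only if the current recommendation is wrong. The leading arm is the cheapest to sample on average, but its refunds tend to arrive when it really is the best arm, in which case they are not needed. The runner-up tends to refund the budget when the leader is wrong. This suggests always sampling the runner-up, with no phases and no rationing.

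Our main result, Theorem 4.1, is that this rule is *exactly* optimal on symmetric two-level Bernoulli instances. The statement involves no constants and no limits. It holds against policies that know the instance up to a relabeling of the arms, although RUS knows neither the gap nor the number of best arms. Corollary 4.1 carries it over to Gaussian arms observed in continuous time, with any two means.

We then treat general rewards in $[0,1]$. Theorem 5.1 gives the exact minimax error exponent for separated instances. These include the case in which the baseline equals the best mean and a minimum gap is specified. Theorem 5.2 gives the exact exponent without separation, as $T\to\infty$. Both rest on a lower bound for signed consumption, obtained from a change of measure that switches once, at a time determined by the agent's pulls.

## 2 Related Work

Fixed-budget BAI is mostly studied through error exponents. Elimination methods (Audibert et al. 2010; Karnin et al. 2013) are minimax optimal up to constants in the exponent (Carpentier and Locatelli 2016). Komiyama et al. (2022) describe optimal exponents variationally, while Degenne (2023) and Goldberger (2026) show that no algorithm attains the oracle rate on all instances.

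*Costs, Baselines and Ruin:* Li and Cheung (2024, 2026) study BAI with nonnegative resource consumption. Conservative bandits (Wu et al. 2016) constrain losses against a baseline that can itself be played. In survival bandits (Riou et al. 2022), the agent maximizes reward under a risk of ruin, which is controlled by splitting the budget equally among the $K$ arms. The upper bound in Theorem 5.2 uses a gambler's-ruin estimate of the same kind, with $K-1$ shares.

*Search Theory:* In whereabouts search without false alarms, it can be optimal to leave one location unsearched (Kadane 1971). Probing the second most likely location is asymptotically optimal in some sequential anomaly detection problems (Cohen and Zhao 2015). Lower bounds that end in a contest among a few hypotheses go back to feedback coding (Berlekamp 1964).

The closest result to ours is due to Castañón (1995). With symmetric observations and a *fixed* number of measurements, he shows that measuring either of the two most likely locations is optimal. We borrow from that line of work, and from Feldman (1962), the device of interchanging two consecutive pulls. Our setting differs in two ways. First, the two pulls do not commute, because the first may end the experiment. Second, the top two arms are no longer equivalent, and sampling the leader can be strictly worse. Proposition 4.1 is the new ingredient that determines the sign of the interchange.

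## 3 Problem Setting

We work in the model of Nouli et al. (2026), and allow several best arms in Section 4.

### 3.1 Bandit Model

There are $K\ge2$ arms. Arm $i$ returns i.i.d. rewards in $[0,1]$ with unknown mean. The baseline has a known mean $\mu_0\in(0,1)$ and cannot be pulled. A policy, possibly randomized, pulls arm $k_t$ at round $t$ and observes $r_t$. It stops at time $\tau$ and recommends an arm $\phi$. We write $\mathrm{kl}$ for the Bernoulli relative entropy.

**Realized baseline regret.** After $t$ pulls, the regret is $\mathcal R_t=\sum_{n\le t}(\mu_0-r_n)$.

**Constraints.** The policy must ensure that $\tau\le T$ and that $\mathcal R_t\le B$ for all $t\le\tau$, where $B\ge 0$. Since the next reward may be zero, we call a policy *feasible* if it makes pull $t+1$ only when

$$t<T\quad\text{and}\quad \mathcal R_t+\mu_0\le B. \tag{1}$$

On the Bernoulli instances used in our lower bounds, this is equivalent to meeting both constraints almost surely.

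**Objective.** The goal is to minimize the probability that $\phi$ is not a best arm.

## 4 Structural Properties of the Optimal Policy

Fix $p\in(1/2,1)$ and $1\le m<K$, and put $q=1-p$ and $\beta=p/q$. For a set $G$ of $m$ arms, let $\mathbb P_G$ denote the instance in which arms in $G$ are $\mathrm{Ber}(p)$ and all others are $\mathrm{Ber}(q)$. Under $\mathbb P_0$, every arm is $\mathrm{Ber}(q)$.

Let $x_i$ be the number of successes minus the number of failures of arm $i$, and let $\Sigma(x)=\sum_ix_i$. A *leader* is an arm that maximizes $x_i$. Given a leader, a *runner-up* maximizes $x_i$ among the other arms. RUS pulls the runner-up for as long as it may, and then recommends the leader. It breaks ties by a uniformly random priority order drawn at the start.

**The budgets as a guardrail.** A *guardrail* is a sequence $b_0,\dots,b_T\in[-\infty,\infty]$ with $b_T=\infty$. It ends the run at the first $t$ for which $\Sigma(x)<b_t$. Condition (1) is the guardrail with $b_t=(2\mu_0-1)t+2\mu_0-2B$ for $t<T$. Time-varying regret limits and non-replenishing limits on the number of failures are also guardrails.

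**The value of further sampling.** The likelihood ratio of $\mathbb P_G$ to $\mathbb P_0$ is $\prod_{i\in G}\beta^{x_i}$. Therefore

$$\sum_G\mathbb P_G(\phi\in G)=\mathbb E_0\big[g_\phi(x(\tau))\big],\qquad g_k(x):=\sum_{G\ni k}\ \prod_{i\in G}\beta^{x_i}.$$

For $j\ne k$,

$$g_j-g_k=(\beta^{x_j}-\beta^{x_k})\,W_{jk},\qquad W_{jk}:=\sum_{\substack{H\subseteq[K]\setminus\{j,k\}\\|H|=m-1}}\ \prod_{i\in H}\beta^{x_i}, \tag{2}$$

so recommending a leader is optimal.

Let $e_i$ be the $i$th unit vector, and define $P_if(x)=qf(x+e_i)+pf(x-e_i)$. Since $q\beta+p/\beta=1$, we have $P_ig_k=g_k$ for all $i,k$. Stopping early therefore never helps, and the optimal value satisfies

$$V_t(x)=\begin{cases}\max_kg_k(x),&\Sigma(x)<b_t,\\ \max_iP_iV_{t+1}(x),&\Sigma(x)\ge b_t.\end{cases}\tag{3}$$

Define $U^k_t=V_t-g_k\ge0$. This is the gain from acting optimally rather than committing to arm $k$. Our key structural fact is that the gain increases when score is moved to a challenger of $k$, either from $k$ itself or from a weaker challenger.

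**Proposition 4.1 (Score Transfer).** *Let $j\notin\{i,k\}$. Then*

$$U^k_t(x+e_j-e_i)\ \ge\ U_t^k(x)$$

*in each of the following cases: (a) $i=k$; (b) $i\ne k$ and $x_j\ge x_i-1$.*

This monotonicity identifies the optimal pull in every state.

**Theorem 4.1.** *For every $K$, $m$ and $p$, every guardrail, and every policy $\pi$ that respects the guardrail,*

$$\max_G\ \mathbb P^{\mathrm{RUS}}_G(\phi\notin G)\ \le\ \binom Km^{-1}\sum_G\mathbb P_G^{\pi}(\phi\notin G).$$

*In particular, for every $\mu_0$, $B$ and $T$, RUS minimizes both the average and the worst-case error probability over $G$ among all feasible policies.*

The sampling rule of RUS depends on none of $m,p,\mu_0,B,T$, whereas $\pi$ may depend on all of them. Hence RUS remains optimal under any prior on $(m,p)$. It also remains optimal if the budgets are drawn independently of the instance and rewards, and revealed only when they run out.

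**Remark 4.1.** The leader cannot replace the runner-up. Take $K=2$, $\mu_0=B=1/2$ and $T=5$. A direct count shows that RUS succeeds with probability $\frac12+\frac{p-q}2(1+pq+3p^2q^2)$. For the rule that always pulls the leader, the coefficient $3$ becomes $2$.

**Remark 4.2.** Exact optimality can fail without symmetry. Take two Bernoulli arms with means $1$ and $1/2$, with $T=2$ and a slack regret budget. Pulling one arm twice has average error $1/8$, while switching after a first success has average error $1/4$.

For Gaussian arms observed continuously, the symmetry is automatic. Let each arm's cumulative reward be a unit-variance Brownian motion, with drift $\mu_+$ on $G$ and $\mu_-<\mu_+$ elsewhere. A policy runs one arm at a time and switches finitely often. The score of an arm is its cumulative reward minus $\theta=(\mu_++\mu_-)/2$ times its running time. Let $\mathrm{RUS}_\xi$ treat as one pull a run of the runner-up that lasts until its score has moved by $\pm\xi$.

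**Corollary 4.1.** *For every $\varepsilon>0$ and all small enough $\xi$, $\mathrm{RUS}_\xi$ can be run within budgets $(B+\varepsilon,T+\varepsilon)$ with error at most $\varepsilon$ above the average error of any policy that respects $(B,T)$.*

## 5 RUS Algorithm

For general rewards, we measure each arm against a threshold $\theta$. The rule of Section 4 is the case $\theta=1/2$.

---

**Algorithm 1** Runner-Up Sampling, $\mathrm{RUS}(\theta)$

**Require:** budgets $B$ and $T$, baseline mean $\mu_0$, threshold $\theta\in(0,1)$.

1. Set $X_i\leftarrow0$ for every arm. Draw a random priority order for ties.
2. **while** condition (1) holds **do**
3. &emsp;Pull the arm $j$ ranked second by score $X$, and observe $r$.
4. &emsp;Update $X_j\leftarrow X_j+r-\theta$.
5. **Return** the arm ranked first.

---

**Separated instances.** Fix $0<\mu_-<\mu_+<1$. Let $\mathcal C$ be the class of all instances with rewards in $[0,1]$ in which one arm has mean at least $\mu_+$ and every other arm has mean at most $\mu_-$. Define

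$$\kappa=\log\frac{\mu_+(1-\mu_-)}{\mu_-(1-\mu_+)},\qquad \theta=\frac1\kappa\log\frac{1-\mu_-}{1-\mu_+}\in(\mu_-,\mu_+).$$

The two budgets charge a reward $z$ the costs $c_T(z)=1$ and $c_B(z)=\mu_0-z$. For either cost $c$ and for $s\in[0,1]$, let

$$h_c(s)=\inf_{z\in[0,1]:\,c(z)>0}\frac{s\,\mathrm{kl}(z,\mu_+)+(1-s)\,\mathrm{kl}(z,\mu_-)}{c(z)},$$

$$\eta_c=\max_{1/2\le s\le1}\ \min\Big\{h_c(s),\ h_c\Big(\frac s{K-1}\Big)\Big\}.$$

We abbreviate the subscripts to $T$ and $B$, and set $\Gamma=\min\{\eta_TT,\ \eta_BB\}$. Throughout, $A$ denotes constants that depend only on $K,\mu_0,\mu_+,\mu_-$.

**Theorem 5.1.** *Suppose $\mu_0\ge\theta$.*

*(i) On every instance in $\mathcal C$, the error probability of $\mathrm{RUS}(\theta)$ is at most $A(1+\Gamma)e^{-\Gamma}$.*

*(ii) For every $T$, each feasible policy has error at least $\exp(-\eta_BB-A\sqrt{1+B})$ on some Bernoulli instance with one mean $\mu_+$ and all other means $\mu_-$. If $\mu_++\mu_-\le1$, the same holds with the bound $\exp(-\eta_TT-A\sqrt{1+T})$.*

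*Consequently, if $\eta_BB\le\eta_TT$ or $\mu_++\mu_-\le1$, the minimax error over $\mathcal C$ is $\exp(-\Gamma+O(\sqrt\Gamma))$ as $\Gamma\to\infty$.*

If the baseline equals the best mean and all gaps are at least $\Delta$, the theorem applies with $\mu_+=\mu_0$ and $\mu_-=\mu_0-\Delta$. The threshold is then determined by $\mu_0$ and $\Delta$. To illustrate the size of the rate, replacing $\mathrm{kl}$ by its quadratic approximation gives

$$\eta_B\approx\frac{\Delta}{\mu_0(1-\mu_0)}\cdot\frac{K-1}{K^2-2K+2+K\sqrt{K^2-3K+3}}.$$

**Instances without separation.** If the best arm beats the baseline, the baseline itself can serve as the threshold. Let $\mathrm{RUS}^+$ run $\mathrm{RUS}(\mu_0)$ with one change. Put $n=\lceil\sqrt{\log T}\rceil$. If $\mathcal R_t\le-Kn$ at some time $t\le T-Kn$, it pulls each arm $n$ more times and returns the arm with the best fresh average. The accumulated surplus pays for these pulls.

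Fix $\mu_+\in(\mu_0,1)$, and let $\gamma>0$ solve

$$\mu_+e^{-\gamma(1-\mu_0)}+(1-\mu_+)e^{\gamma\mu_0}=1 .$$

Let $\mathcal U$ be the class of instances that have a unique best arm, of mean at least $\mu_+$, and in which each arm returns a reward below $\mu_0$ with positive probability. The gaps are arbitrary.

**Theorem 5.2.** *On every instance in $\mathcal U$, the limit superior as $T\to\infty$ of the error of $\mathrm{RUS}^+$ is at most*

$$\exp\Big(-\frac{\gamma B}{K-1}+2\gamma\Big).$$

*For every family of feasible policies indexed by $T$, there is an instance in $\mathcal U$ on which this limit superior is at least*

$$\exp\Big(-\frac{\gamma B}{K-1}-A\sqrt{1+B}\Big).$$

Since $\mathrm{RUS}^+$ does not use $\mu_+$, it attains the minimax exponent for all margins at once.

## 6 Comparison with SHPRR

SHPRR has a parameter $\alpha\in[0,1]$ and phases of sizes $n_l=\lceil K/2^{l-1}\rceil$, for $l\le\lceil\log_2K\rceil$. Its first phase samples in round-robin order, with a pull allowance $T/\lceil\log_2K\rceil$ and a regret allowance $\omega B$, where $\omega=K^\alpha/\sum_ln_l^\alpha$. This phase alone limits its accuracy.

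**Proposition 6.1.** *Let $\mu_-<\mu_0$ and $N=\min\{T/\lceil\log_2K\rceil,\ \omega B/(\mu_0-\mu_-)\}$. For fixed $K$, as $N\to\infty$, SHPRR has error at least*

$$\exp\big(-(1+o(1))\,N\,\mathrm{kl}(\mu_-,\mu_+)/K\big)$$

*on one of the Bernoulli instances of Theorem 5.1(ii).*

Since $\sum_ln_l\ge2K-2$, we have $\omega\le K/(2K-2)$ for every $\alpha$. On the hard instances of Theorem 5.2, $\mathrm{kl}(\mu_-,\mu_+)/(\mu_0-\mu_-)=\gamma$. The exponent of SHPRR there is thus at most $\gamma B/(2K-2)$. This is half of what $\mathrm{RUS}^+$ attains from the same inputs, for every $K$ and every $\alpha$. Under uniform rationing ($\alpha=0$), the loss is also at least a factor $\lceil\log_2K\rceil$.

## 7 Conclusion

A realized regret budget favors the arm whose refunds arrive when the recommendation is wrong. This gives an exactly optimal policy on symmetric two-level instances, and exact minimax exponents on two nonparametric classes. We have not determined the exact exponent for unseparated instances when both budgets bind, nor for separated instances with $\mu_++\mu_->1$ when the pull budget binds.

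## References

- Audibert, J.-Y.; Bubeck, S.; and Munos, R. 2010. Best arm identification in multi-armed bandits. *COLT*.
- Berlekamp, E. R. 1964. *Block Coding with Noiseless Feedback*. Ph.D. thesis, MIT.
- Carpentier, A.; and Locatelli, A. 2016. Tight (lower) bounds for the fixed budget best arm identification bandit problem. *COLT*.
- Castañón, D. A. 1995. Optimal search strategies in dynamic hypothesis testing. *IEEE Trans. Systems, Man, and Cybernetics* 25(7).
- Cohen, K.; and Zhao, Q. 2015. Active hypothesis testing for anomaly detection. *IEEE Trans. Information Theory* 61(3).
- Degenne, R. 2023. On the existence of a complexity in fixed budget bandit identification. *COLT*.
- Feldman, D. 1962. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.* 33(3).
- Goldberger, M. 2026. Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.
- Karnin, Z.; Koren, T.; and Somekh, O. 2013. Almost optimal exploration in multi-armed bandits. *ICML*.
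- Komiyama, J.; Tsuchiya, T.; and Honda, J. 2022. Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.
- Li, Z.; and Cheung, W. C. 2024. Best arm identification with resource constraints. *AISTATS*.
- Li, Z.; and Cheung, W. C. 2026. Learning with a budget: Identifying the best arm with resource constraints. arXiv:2602.24146.
- Nouli, G.; Sentenac, F.; and Schiffer, M. 2026. SHPRR: An algorithm for pure exploration under constrained regret. arXiv:2610.39837.
- Riou, C.; Honda, J.; and Sugiyama, M. 2022. The survival bandit problem. arXiv:2206.03019.
- Wu, Y.; Shariff, R.; Lattimore, T.; and Szepesvári, C. 2016. Conservative bandits. *ICML*.

# Supplementary Material

## A Proof of the Main Theorem

We derive Theorem 4.1 from Proposition 4.1, and then prove the proposition.

**Claim.** *If $\Sigma(x)\ge b_t$, $k$ is a leader and $j$ is a runner-up, then $V_t(x)=P_jV_{t+1}(x)$.*

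The claim says that RUS attains the maximum in (3), so it minimizes the average error. Because its priority order is uniformly random, its error is the same for every $G$. The theorem follows.

We prove the claim by backward induction on $t$. Fix $i\ne j$ and write $U=U^k$. Since $P_ig_k=P_jg_k$, it suffices to show that $P_jU_{t+1}(x)\ge P_iU_{t+1}(x)$.

If $x_i=x_j$, the two sides are equal, because $V_{t+1}$ is a symmetric function. Otherwise, either $i=k$ and $x_k\ge x_j+1$, or $i\neq k$ and $x_i\le x_j-1$. In both cases, $k$ is still a leader and $j$ is still a runner-up in each of the states $x\pm e_i$.

Let $\chi_\pm=\mathbf 1\{\Sigma(x)\pm1\ge b_{t+1}\}$ indicate whether the run continues after a success or a failure. Note that $\chi_+\ge\chi_-$.

In a stopped state where $k$ is a leader, $U$ vanishes. So if $\chi_+=0$, then $P_iU_{t+1}(x)=0\le P_jU_{t+1}(x)$. This includes the base case $t=T-1$.

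If $\chi_+=1$, the induction hypothesis gives

$$U_{t+1}(x\pm e_i)=\chi_\pm\,P_jU_{t+2}(x\pm e_i).$$

Equation (3) and the bound $U\ge0$ give

$$U_{t+1}(x\pm e_j)\ge\chi_\pm\,P_iU_{t+2}(x\pm e_j).$$

Expand both expressions and subtract. The terms with two successes cancel, as do those with two failures. What remains is

$$P_jU_{t+1}(x)-P_iU_{t+1}(x)\ \ge\ pq\,(\chi_+-\chi_-)\big[U_{t+2}(x+e_j-e_i)-U_{t+2}(x-e_j+e_i)\big].$$

Apply Proposition 4.1 at $x-e_j+e_i$ and then at $x$. If $i=k$, case (a) applies both times. If $i\ne k$, case (b) applies both times, because $x_j\ge x_i+1$. The bracket is therefore nonnegative. ∎

### A.1 Proof of Proposition 4.1

In case (b) with $x_j=x_i-1$, the transfer only swaps coordinates $i$ and $j$, and equality holds by symmetry. In case (b) we may therefore assume $x_j\ge x_i$.

We use backward induction on $t$. The transfer preserves $\Sigma(x)$, so either both states continue or both are stopped. At $t=T$, both are stopped.

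*Continuing states.* Here $U_t^k=\max_lP_lU^k_{t+1}$. Every neighbor $x\pm e_l$ satisfies the hypothesis of the proposition. In case (b), this is because $x_j-x_i\ge0$ drops by at most one. By induction, the transfer does not decrease any $P_lU^k_{t+1}$, so it does not decrease their maximum.

*Stopped states.* Here $U^k_t=\max_l(g_l-g_k)\ge0$, and we may assume $U^k_t(x)>0$. The maximum is attained at any leader $l$, and then $x_l>x_k$. In case (b) we choose $l\ne i$, which is possible because $x_j\ge x_i$. By (2), it suffices to show that the transfer does not decrease $(\beta^{x_l}-\beta^{x_k})W_{lk}$.

- In case (a), the first factor increases. The second does not involve $x_k$ and is nondecreasing in $x_j$.
- In case (b) with $l\ne j$, the first factor is unchanged. As a function of $(x_i,x_j)$, $W_{lk}$ is a nonnegative combination of $1$, $\beta^{x_i}+\beta^{x_j}$ and $\beta^{x_i+x_j}$. The transfer increases the second of these and preserves the other two.
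- In case (b) with $l=j$, write $W_{jk}=w+w'\beta^{x_i}$, where $w,w'\ge0$ do not involve $x_i$ or $x_j$. The product equals
$$w\beta^{x_j}+w'\beta^{x_i+x_j}-w\beta^{x_k}-w'\beta^{x_k+x_i},$$
and none of these four signed terms decreases. ∎

### A.2 Proof of Corollary 4.1

Let $\Delta=\mu_+-\mu_-$, so that scores have drift $\pm\Delta/2$. Cut each arm's score path into *steps*, each ending when the score has moved by $\pm\xi$. A step is described by its sign $\zeta$ and its *shape*, which is its increment path multiplied by $\zeta$.

Without drift, the sign is uniform and independent of the shape. Drift $\pm\Delta/2$ multiplies the law by

$$\exp(\pm\zeta\Delta\xi/2)\cdot\exp(-\Delta^2\cdot\text{duration}/8).$$

Hence the shape remains independent of the sign, and has the same law on all arms. The sign is positive with probability $p=1/(1+e^{-\Delta\xi})$ on $G$, and with probability $1-p$ elsewhere.

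For policies that take whole steps, we may draw the successive shapes in advance. Given the shapes, the time $t_n$ after $n$ steps is fixed, and the regret is $(\mu_0-\theta)t_n-\xi\,\Sigma(x)$. Allow a new step only if the time is at most $T+\varepsilon/2$ and the regret is at most $B+\varepsilon/2$. This is a guardrail with an almost surely finite horizon. By Theorem 4.1, $\mathrm{RUS}_\xi$ is optimal under it among whole-step policies, even those that see the shapes.

Any policy $\pi$ that respects $(B,T)$ can be simulated by a whole-step policy, which takes a new step whenever $\pi$ needs an unobserved part of a path. The simulation is ahead of $\pi$ by at most one step per arm.

Let $\mathcal E$ be the event that, on every arm, all steps that start within $T+\varepsilon$ units of its running time last at most $\delta$. Brownian paths are continuous and constant on no interval. Hence, for fixed $\delta>0$, $\mathbb P(\mathcal E)\to1$ as $\xi\to0$.

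Choose $\delta$ and $\xi$ so that $K\delta$ and $K(2\xi+|\mu_0-\theta|\delta)$ are both below $\varepsilon/2$. On $\mathcal E$, the guardrail never interrupts the simulation, and $\mathrm{RUS}_\xi$ stays within $(B+\varepsilon,T+\varepsilon)$. Abort $\mathrm{RUS}_\xi$ if it reaches either limit. Its error then exceeds that of $\pi$ by at most $2\,\mathbb P(\mathcal E^c)$, which is below $\varepsilon$ for small $\xi$. ∎

## B Proof of the Minimax Bounds

**Notation.** Let $f_\pm$ be the mass functions of $\mathrm{Ber}(\mu_\pm)$. Then $\log(f_+(y)/f_-(y))=\kappa(y-\theta)$ for $y\in\{0,1\}$, and $\mathrm{kl}(\mu_-,\mu_+)=\kappa(\theta-\mu_-)$. Let $\mathbb P_i$ be the Bernoulli instance in which arm $i$ has mean $\mu_+$ and the others have mean $\mu_-$. For either cost $c$, define

$$\varphi_c(s,\eta)=\sum_{y\in\{0,1\}}f_+(y)^sf_-(y)^{1-s}e^{\eta c(y)} .$$

We use four helper lemmas, proved in Section B.5. The first collects properties of $h_c$.

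**Lemma B.1.** *Suppose $\mu_0\ge\theta$. The function $h_c$ is concave, continuous on $[0,1]$ and positive on $(0,1)$, and $h_B(s)\le s\kappa$. For $\eta\ge0$, we have $\eta\le h_c(s)$ if and only if $\varphi_c(s,\eta)\le1$. In that case, every random variable $r\in[0,1]$ satisfies*

$$\mathbb E\,e^{s\kappa(r-\theta)+\eta c(r)}\le1\ \text{ if }\mathbb Er\le\mu_-,\qquad \mathbb E\,e^{(s-1)\kappa(r-\theta)+\eta c(r)}\le1\ \text{ if }\mathbb Er\ge\mu_+ .$$

The second says that RUS keeps all arms outside the top two at nearly the same score.

**Lemma B.2.** *Under $\mathrm{RUS}(\theta)$, the top score never decreases. Let $\sigma\le\tau$ be the last round at which the set of the top two arms changed, with $\sigma=0$ if it never did. Let $k$ and $j$ be the arms ranked first and second after round $\sigma$, and let $y=X_j(\sigma)$. Then $X_i(\sigma)\in[y-\theta,y]$ for all $i\ne k$.*

The third expresses the asymmetry that favors the runner-up.

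**Lemma B.3.** *For $s\ge1/2$, $h_B(s)\ge h_B(1-s)$. If $\mu_++\mu_-\le1$, then also $h_T(s)\ge h_T(1-s)$.*

For the fourth, call $(u,v)$ a *majorant* if $h_c(s)\le su+(1-s)v$ for all $s\in[0,1]$. This implies $u,v\ge0$.

**Lemma B.4.** *For every majorant $(u,v)$ there is a mean $z\in[0,1]$, called its response, such that*

$$c(z)>0,\qquad\mathrm{kl}(z,\mu_+)\le u\,c(z),\qquad\mathrm{kl}(z,\mu_-)\le v\,c(z).$$

### B.1 Proof of Theorem 5.1(i)

Let arm 1 be the best arm, and fix a cost $c$. Let $s\ge1/2$ attain the maximum that defines $\eta_c$, and put $a=s/(K-1)$.

For a deterministic round $t_0$ and arm $l$, give pull $t$ the weight $w_t=a$ if $t\le t_0$ and $k_t\ne l$. Give it the weight $w_t=s$ otherwise. Since $\eta_c\le\min\{h_c(a),h_c(s)\}$, Lemma B.1 shows that

$$M^{t_0,l}_n=\exp\sum_{t\le n}\Big[\kappa\,(w_t-\mathbf 1\{k_t=1\})(r_t-\theta)+\eta_c\,c(r_t)\Big]$$

is a supermartingale.

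Now fix a trajectory, and consider the index $(t_0,l)=(\sigma,k)$ from Lemma B.2. Only arms $j$ and $k$ are pulled after round $\sigma$. Let $X'\ge X''$ be their final scores, so that $X'\ge0$. Then

$$\sum_{t\le\tau}w_t(r_t-\theta)=a\sum_{i\ne k}X_i(\sigma)+s\,(X'+X''-y)\ \ge\ s\,(X'+X'')-1 .$$

If $\phi\ne1$, then $X_1(\tau)\le X''$. Moreover,

$$s(X'+X'')-X''=(2s-1)X'+(1-s)(X'-X'')\ge0 .$$

On an error, therefore, $\log M_\tau^{\sigma,k}\ge\eta_c\sum_{t\le\tau}c(r_t)-\kappa$. Optional stopping, Markov's inequality and a union bound over $(t_0,l)$ give, for all $n$ and $C$,

$$\mathbb P\Big(\phi\ne1,\ \tau\le n,\ \sum_{t\le\tau}c(r_t)\ge C\Big)\le K(n+1)\,e^{\kappa-\eta_cC}. \tag{4}$$

Let $n_0=\lceil\Gamma/\eta_T\rceil\le T$. If $\tau<n_0$, the run ended with $\mathcal R_\tau>B-1$, and we apply (4) with $c_B$. For each value $\tau=n\ge n_0$, we apply (4) with $c_T$. Summing,

$$\mathbb P(\phi\ne1)\le Kn_0\,e^{\kappa-\eta_B(B-1)}+\sum_{n\ge n_0}K(n+1)\,e^{\kappa-\eta_Tn}\le A(1+\Gamma)e^{-\Gamma}.\qquad∎$$

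### B.2 Proof of Theorem 5.1(ii)

Let $(c,C)$ be $(c_B,B)$, or $(c_T,T)$ if $\mu_++\mu_-\le1$. Every feasible policy satisfies $\sum_{t\le\tau}c(r_t)\le C$. Write $h=h_c$ and $\eta=\eta_c$.

We construct an environment $\mathbb Q$ that answers pull $t$ with a $\mathrm{Ber}(z_t)$ reward, where $z_t$ depends on the pulls up to and including $k_t$. Define

$$C_t=\sum_{n\le t}c(z_n),\qquad D_i(t)=\sum_{n\le t:\,k_n=i}\mathrm{kl}(z_n,\mu_+)+\sum_{n\le t:\,k_n\ne i}\mathrm{kl}(z_n,\mu_-).$$

**Claim.** *There is a finite set $\mathcal Z\subset\{z\in[0,1]:c(z)>0\}$ with the following property. For each $\bar C\ge0$, the means $z_t\in\mathcal Z$ can be chosen so that, whenever $C_t\le\bar C$, at least two arms satisfy $D_i(t)\le\eta\bar C+A$.*

*Proof of the claim.* If $K=2$, Lemma B.3 shows that $(\eta,\eta)$ is a majorant, and we always use its response. Assume from now on that $K\ge3$.

The continuous function $s\mapsto h(s)-h(s/(K-1))$ is nonnegative at $s=1-1/K$, by Lemma B.3. If it is nonnegative at $1$, set $s=1$. Otherwise, let $s\in[1-1/K,1)$ be a zero. With $a=s/(K-1)$, we have in both cases

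$$1-s\le a<s,\qquad h(a)\le h(s),\qquad h(a)\le\eta .$$

Let $(u_1,v_1)$ be a majorant that touches $h$ at $a$. Since $h(s)\ge h(a)$, we have $u_1\ge v_1$.

*First stage.* Answer every pull with the response to $(u_1,v_1)$. Let $C_{t,i}$ be the part of $C_t$ spent on arm $i$. Then

$$D_i(t)\le d_i(t):=v_1C_t+(u_1-v_1)\,C_{t,i}.$$

Let $i'$ and $i''$ be the arms with the smallest and second smallest $C_{t,i}$. Then

$$(1-s)\,C_{t,i'}+s\,C_{t,i''}\le a\big(C_{t,i'}+(K-1)\,C_{t,i''}\big)\le a\,C_t .$$

It follows that

$$d_{i'}\le d_{i''},\qquad (1-s)\,d_{i'}+s\,d_{i''}\le h(a)\,C_t\le\eta\,C_t. \tag{5}$$

If $s=1$, this proves the claim.

*The switch.* If $s<1$, then $h(s)=h(a)\le\eta$. A majorant $(u_2,v_2)$ that touches $h$ at $s$ therefore has $u_2\le v_2$. Define

$$F'_t=d_{i'}(t)+v_2(\bar C-C_t),\qquad F''_t=d_{i''}(t)+u_2(\bar C-C_t).$$

Both processes have bounded increments, and $F_0''\le F_0'$. End the first stage as soon as $F''_t\ge F'_t$. Up to and including that time, $F''_t\le F'_t+A$.

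While $C_t\le\bar C$, inequality (5) gives $(1-s)F'_t+sF''_t\le\eta\bar C$. Hence $F''_t\le\eta\bar C+A$. Since $d_{i'}\le d_{i''}\le F''_t$, the claim holds throughout the first stage. If the switch occurs with $C_t\le\bar C$, then at that time $F'\le F''\le\eta\bar C+A$.

*Second stage.* Freeze $i'$ and $i''$ at the switch. The reversed pair $(v_2,u_2)$ is also a majorant. On $[1/2,1]$ its line lies above that of $(u_2,v_2)$. For $w<1/2$, Lemma B.3 gives $h(w)\le h(1-w)\le wv_2+(1-w)u_2$.

Answer pulls of $i''$ with the response to $(u_2,v_2)$, pulls of $i'$ with the response to $(v_2,u_2)$, and all other pulls with $\mu_-$. In each case, $D_{i'}$ grows by at most $v_2\,c(z_t)$, and $D_{i''}$ grows by at most $u_2\,c(z_t)$. While $C_t\le\bar C$, they therefore do not exceed the values of $F'$ and $F''$ at the switch. This proves the claim. ∎

*Change of measure.* Let $\Lambda_i(t)$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_i$. Under $\mathbb Q$, the $K+1$ processes $\Lambda_i(t)-D_i(t)$ and $\sum_{n\le t}c(r_n)-C_t$ are martingales. Their increments are bounded independently of $\bar C$.

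Optional stopping gives $\mathbb E_{\mathbb Q}C_\tau\le C$, and so $\mathbb E_{\mathbb Q}\tau\le C/\min_{\mathcal Z}c$. Each of these martingales thus has second moment at most $AC$ at time $\tau$. By Chebyshev's inequality, there is a constant $A_1$, independent of $\bar C$, such that with probability at least $1/2$ all of them are at most $A_1\sqrt{1+C}$ in absolute value.

Take $\bar C=C+A_1\sqrt{1+C}$. On this event, $C_\tau\le\bar C$. By the claim, some $i\ne\phi$ then has $\Lambda_i(\tau)\le L:=\eta C+A\sqrt{1+C}$. Therefore

$$\sum_i\mathbb P_i(\phi\ne i)\ \ge\ e^{-L}\sum_i\mathbb Q\big(\phi\ne i,\ \Lambda_i(\tau)\le L\big)\ \ge\ \tfrac12e^{-L}.$$

Dividing by $K$ and enlarging $A$ completes the proof. ∎

### B.3 Proof of Theorem 5.2

*Lower bound.* By the definition of $\gamma$, the function $f_-(y)=f_+(y)e^{-\gamma(y-\mu_0)}$ is a Bernoulli mass function, with some mean $\mu_-<\mu_+$. For this pair, $\kappa=\gamma$ and $\theta=\mu_0$.

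Since $\varphi_B(s,s\gamma)=1$, Lemma B.1 gives $h_B(s)=s\gamma$. Hence $\eta_B=\gamma/(K-1)$. The $K$ instances $\mathbb P_i$ belong to $\mathcal U$, and one of them satisfies the bound of Theorem 5.1(ii) for infinitely many $T$.

*Upper bound.* Let arm 1 be the best arm. We may assume $B\ge1$, since otherwise the bound exceeds one. With $\theta=\mu_0$, we have $\mathcal R_t=-\sum_iX_i(t)$.

Suppose the regret budget ends the run, so that $\tau$ is the first time at which $\sum_iX_i<\mu_0-B$. We show that every arm other than $\phi$ has at some time had a score of at most $2-B/(K-1)$. For $K=2$ this holds because the top score is nonnegative.

For $K\ge3$, use the notation of Lemma B.2. The final top score is nonnegative, and the other $K-1$ final scores are at least $y-\theta$. Hence $(K-1)(y-\theta)<\mu_0-B$, which gives $y\le2-B/(K-1)$. At time $\sigma$, every arm other than $k$ had a score of at most $y$.

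It remains to treat arm $k$ when $\phi=j$. The sum of the scores at time $\tau$ is at most the sum at time $\sigma$, so

$$X_k(\tau)+X_j(\tau)\le X_k(\sigma)+y.$$

Since the top score never decreases, $X_j(\tau)\ge X_k(\sigma)$. Thus $X_k(\tau)\le y$.

By Lemma B.1 with $s=\eta=0$, the process $e^{-\gamma X_1(t)}$ is a supermartingale. By Ville's inequality, the regret budget ends the run with $\phi\ne1$ with probability at most $\exp(2\gamma-\gamma B/(K-1))$.

The remaining sources of error vanish as $T\to\infty$. There is a $\delta>0$ such that every arm returns a reward of at most $\mu_0-\delta$ with probability at least $\delta$. Any $L=\lceil(B+Kn)/\delta\rceil$ consecutive rewards of this kind end the runner-up stage. That stage therefore outlasts $T/2$ pulls with probability at most $(1-\delta^L)^{\lfloor T/(2L)\rfloor}$. This tends to zero because $L=O(\sqrt{\log T})$. Finally, $Kn\le T/2$ for large $T$, and the fresh averages select the best arm with probability tending to one, since $n\to\infty$. ∎

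### B.4 Proof of Proposition 6.1

Run the first phase of SHPRR with every arm $\mathrm{Ber}(\mu_-)$. By the strong law of large numbers, the following hold with probability tending to one. The phase has at most $(1+o(1))N$ pulls, so each arm receives at most $(1+o(1))N/K$ pulls. At the end of the phase, the likelihood ratio of every $\mathbb P_i$ to this environment is at least $\exp(-(1+o(1))N\,\mathrm{kl}(\mu_-,\mu_+)/K)$.

At least one arm is eliminated in the phase. Hence $\sum_i\mathbb P_i(i\text{ is eliminated})$ is at least $1-o(1)$ times this bound. Dividing by $K$ gives the result. ∎

### B.5 Proof of the Helper Lemmas

*Proof of Lemma B.1.* As a finite-valued infimum of affine functions, $h_c$ is concave and upper semicontinuous, and hence continuous on $[0,1]$. For $s\in(0,1)$, the numerator in its definition is bounded away from zero and $c\le1$, so $h_c(s)>0$. Taking $z=\mu_-$ gives

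$$h_B(s)\le s\kappa\,\frac{\theta-\mu_-}{\mu_0-\mu_-}\le s\kappa.$$

Since $c$ is affine, the Gibbs variational formula gives

$$\min_{z\in[0,1]}\big[s\,\mathrm{kl}(z,\mu_+)+(1-s)\,\mathrm{kl}(z,\mu_-)-\eta c(z)\big]=-\log\varphi_c(s,\eta).$$

For $\eta\ge0$, the left side is nonnegative exactly when $\eta\le h_c(s)$.

The two expectations in the lemma equal $\varphi_c(s,\eta)$ when $r$ is $\mathrm{Ber}(\mu_-)$ and $\mathrm{Ber}(\mu_+)$, respectively. Both integrands are convex, so replacing $r$ by a Bernoulli variable with the same mean cannot decrease their expectations. The second integrand is nonincreasing in $r$. The first is nondecreasing; for $c_B$ this uses $\eta\le s\kappa$. The two inequalities follow. ∎

*Proof of Lemma B.2.* The arm ranked first is never the one pulled, so the top score never decreases. The remaining statement is trivial if $\sigma=0$, so assume $\sigma\ge1$, and hence $K\ge3$.

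Let $y_t$ be the third highest score after round $t$. The $K-2$ arms outside the top two are not pulled in the next round, so $y_{t+1}\le y_t$. The pulled arm starts at $y_t$ or above and loses at most $\theta$. By induction, all scores after round $t+1$ are at least $y_t-\theta$.

At round $\sigma$, the arm $j$ that enters the top two is the one previously ranked third. Thus $y=y_{\sigma-1}$, and the statement follows. ∎

*Proof of Lemma B.3.* For a smooth convex function $\psi$ and $\vartheta_s=s\vartheta_++(1-s)\vartheta_-$, consider the Jensen gap

$$J(s)=s\psi(\vartheta_+)+(1-s)\psi(\vartheta_-)-\psi(\vartheta_s)\ge0 .$$

Suppose that $\psi''(\vartheta_s)\ge\psi''(\vartheta_{1-s})$ for $s\ge1/2$. Then $J(s)-J(1-s)$ is concave on $[1/2,1]$ and vanishes at both ends, so it is nonnegative there.

The function $h_T$ is the Jensen gap of $\psi(\vartheta)=\log(1+e^\vartheta)$ at $\vartheta_\pm=\log(\mu_\pm/(1-\mu_\pm))$. Here $\psi''$ decreases in $|\vartheta|$. If $\mu_++\mu_-\le1$, then $|\vartheta_s|\le|\vartheta_{1-s}|$ for $s\ge1/2$. This proves the statement for $h_T$.

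For $h_B$, write $\varphi_B(s,\eta)=e^{-\eta(1-\mu_0)}\,\Phi(s,\eta)$, where

$$\Phi(s,\eta)=\mu_+^s\mu_-^{1-s}+(1-\mu_+)^s(1-\mu_-)^{1-s}e^\eta .$$

Let $J$ be the Jensen gap of $\psi(\vartheta)=-\log(1-e^\vartheta)$ at $\vartheta_\pm=\log\mu_\pm$. Then $\Phi(s,J(s))=1$, so $h_B\ge J$ by Lemma B.1. Since $\psi''$ is increasing, $J(s)\ge J(1-s)$ for $s\ge1/2$.

Fix $s\ge1/2$. The difference $\Phi(1-s,\eta)-\Phi(s,\eta)$ is nonnegative at $\eta=J(1-s)$. It is nondecreasing in $\eta$, because $1-\mu_->1-\mu_+$. It is therefore nonnegative at $\eta=h_B(1-s)$. At that point $\varphi_B(s,\eta)\le\varphi_B(1-s,\eta)\le1$, and Lemma B.1 gives $h_B(s)\ge h_B(1-s)$. ∎

*Proof of Lemma B.4.* Define

$$\Psi(z,s)=s\big[\mathrm{kl}(z,\mu_+)-u\,c(z)\big]+(1-s)\big[\mathrm{kl}(z,\mu_-)-v\,c(z)\big].$$

This function is continuous on $[0,1]^2$, convex in $z$ and affine in $s$. For each $s$, letting $z$ approach the infimum that defines $h_c(s)$ shows that $\min_z\Psi(z,s)\le0$. By the minimax theorem, some $z$ satisfies $\Psi(z,s)\le0$ for all $s$. Taking $s=1$ and $s=0$ gives the two inequalities. The two divergences cannot both vanish, so $c(z)>0$. ∎
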